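\documentclass[11pt, a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\HK}{\mathcal{H}_{K}}
\newcommand{\eeq}{e^{\mathrm{eq}}}
\newcommand{\eopt}{e^{\mathrm{opt}}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Limits of kernel quadrature by reweighting\\ stationary points of discrete energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tanaka's method for kernel quadrature first minimizes a Coulomb-type energy, derived from a loose bound for the equal-weight worst case error, and then computes optimal weights. We show that replacing the loose bound by the exact error makes the method asymptotically worse. For the Gaussian kernel on $[0,1]^d$ with $d$ fixed, reweighting a stationary point of the equal-weight error can essentially at most square the error. Hence every stationary point with $N$ nodes has error at least $\exp(-CN^{1/(2d)}\log N)$ for all real weights, and global minimizers attain this order. Reweighted random nodes attain the optimal order $\exp(-cN^{1/d}\log N)$. For the Gaussian measure on $\R^d$, reweighted stationary points converge at best polynomially. We also find a threshold in the regularization exponent $P$ of Tanaka's own energies, for $d=2,3$ and large $N$. If $P<1$, every local minimizer attains the optimal order after reweighting. If $P>1$, some local minimizers have errors bounded away from zero.
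\end{abstract}

\section{Introduction}

We study quadrature formulas whose nodes are chosen for equal weights and whose weights are optimized afterwards. Let $\mu$ be the Lebesgue measure on $\Omega=[0,1]^d$. Let $\HK$ be the reproducing kernel Hilbert space of $K(x,y)=\exp(-a^2\|x-y\|^2)$ with $a>0$, and write $\|\cdot\|_K$ for its norm. Nodes $X=(x_1,\dots,x_N)\in\Omega^N$, which may be repeated, and weights $w\in\R^N$ have the worst case error
\[
e(X,w)=\sup_{\|h\|_K\le1}\Big|\int h\dd\mu-\sum_{j=1}^N w_jh(x_j)\Big|.
\]
We write $\eeq(X)$ for its value at $w_j=1/N$, and $\eopt(X)$ for its minimum over $w\in\R^N$.

One family of methods generates nodes by minimizing $\eeq$, which is also called the maximum mean discrepancy. Xu, Korba and Slep\v{c}ev \cite{XKS} bound its minimum by $N^{-1}$ up to logarithms. Chen et al.\ \cite{CKKBO} study its stationary points, and prove that their error on each fixed integrand in $\HK$ is $o(\eeq)$ when $\eeq\to0$. Logarajah, Knoblauch and Sharrock \cite{LKS} analyze the local minima in one dimension when the weights are variables too.

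Tanaka \cite{Ta} takes another route. From an upper bound for $\eeq$ he derives an energy $I_d$ with logarithmic or Coulomb repulsion, and he adds a regularization term $R_d$ of strength $N^{-P}$. He applies a point-wise gradient descent method (PWGD) to $I_d+R_d$ and then computes the optimal weights. In his experiments this often beats the same procedure applied to $\eeq$ itself, whose nodes form clusters. He suggests bad local minima as the reason. He also points out that his bound is loose and that the method has no guarantee. Two questions arise:
\begin{enumerate}
\item How much can the procedure gain if the bound is made exact and bad local minima are avoided?
\item How far from optimal are the formulas given by $I_d+R_d$?
\end{enumerate}

Our main result answers the first question: there is a loss instead of a gain. We prove that every stationary point of $\eeq$ satisfies
\begin{equation}\label{eq:main}
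\eopt(X)\ge c_\eta\,\eeq(X)^{2+\eta}\qquad(\eta>0),
\end{equation}
with $c_\eta>0$ independent of $N$. It follows that $N$ stationary nodes are, with any weights, no better than $O(\sqrt N)$ well-chosen nodes. For the second question we find a threshold at $P=1$. The table shows the resulting orders as $N\to\infty$, with all other parameters fixed. Its last two rows concern the setting of \cite{Ta}, where $a=1$ and $d=2,3$.

\begin{center}
\begin{tabular}{lll}
\hline
nodes & $\log(1/\eopt)$ & Theorem\\
\hline
best possible, or random with high probability & $\Theta(N^{1/d}\log N)$ & \ref{thm:best}\\
every stationary point of $\eeq$ & $O(N^{1/(2d)}\log N)$ & \ref{thm:main}\\
every global minimizer of $\eeq$ & $\Theta(N^{1/(2d)}\log N)$ & \ref{thm:main}\\
every local minimizer of $I_d+R_d$, $P<1$ & $\Theta(N^{1/d}\log N)$ & \ref{thm:strong}\\
some local minimizer of $I_d+R_d$, $P>1$ & $O(1)$ & \ref{thm:weak}\\
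\hline
\end{tabular}
\end{center}

Thus, for large $N$, descent on $\eeq$ from random nodes to a stationary point ends with a worse reweighted formula than it started with. We also quantify the clustering. Every stationary point has Wasserstein distance at least $cN^{-1/(2d)}$ from $\mu$, and this is sharp for global minimizers. If $\mu$ is replaced by the Gaussian measure on $\R^d$, then $\eopt\ge N^{-C}$ at every stationary point for large $N$.

The first row of the table is only a benchmark. Upper bounds of that form for nodes with small fill distance are classical \cite[Section 11.4]{We}, and the lower bound uses weighted polynomials as in \cite{Ka}. The closest precedents for \eqref{eq:main} that we know also use the fact that stationary nodes are critical points of one function. Sloan and Womersley \cite{SW} show that a stationary point of a polynomial energy on the sphere is a spherical design if its mesh norm is small. The paper \cite{LKS} counts zeros to bound the number of distinct nodes on the line. Earlier, Gautschi and Yanagiwara \cite{GY} established repeated nodes in optimized equal-weight formulas on an interval. We are not aware of an earlier lower bound for reweighted stationary points beyond the bounds valid for all nodes.

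Section~\ref{sec:basic} fixes notation, and Section~\ref{sec:orders} gives the best orders for optimal and for equal weights. Section~\ref{sec:stat} treats stationary points of $\eeq$, and Section~\ref{sec:coul} treats local minimizers of $I_d+R_d$. Section~\ref{sec:concl} lists what remains open. The lemmas are proved in Appendix~\ref{sec:proofs}.

\section{Basic notions for the Gaussian kernel}\label{sec:basic}

The letters $c,C$ denote positive constants that may change from line to line. They, and the meaning of ``large $N$'', depend only on $d$, $a$ and the other fixed parameters of a statement. We write $x^{(\ell)}$ for the components of $x$, and $\|\cdot\|_\infty$ for the supremum norm on $\Omega$.

The error $\eopt(X)$ is the distance from $\int K(\cdot,y)\dd\mu(y)$ to the span of the $K(\cdot,x_j)$. Hence
\begin{equation}\label{eq:dual}
\eopt(X)=\sup\Big\{\Big|\int h\dd\mu\Big| : \|h\|_K\le1,\ h(x_1)=\dots=h(x_N)=0\Big\}.
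\end{equation}
Put $\mu_N=N^{-1}\sum_j\delta_{x_j}$, $\sigma=\mu_N-\mu$ and $f=\int K(\cdot,y)\dd\sigma(y)$. Then $\langle h,f\rangle_K=\int h\dd\sigma$ for $h\in\HK$, and
\begin{equation}\label{eq:witness}
\eeq(X)^2=\|f\|_K^2=\int f\dd\sigma\le4,\qquad
\nabla_{x_j}\big(\eeq(X)^2\big)=\frac2N\nabla f(x_j).
\end{equation}
We call $X$ \emph{stationary} if $\nabla f(x_j)=0$ for every node in the interior of $\Omega$. Nothing is required of nodes on the boundary. In particular, all local minimizers of $\eeq$ on $\Omega^N$ are stationary.

Let $b=2a^2$, $\omega(x)=\exp(-a^2\|x\|^2)$ and $p_\alpha(x)=(b^{|\alpha|}/\alpha!)^{1/2}x^\alpha$ for multi-indices $\alpha$. The functions $\omega p_\alpha$ form an orthonormal basis of $\HK$, both on $\Omega$ and on $\R^d$ \cite{SHS}. We identify these two spaces.

We need two standard estimates. First, a polynomial $p$ of degree at most $n$ has coefficients bounded by $C^{n+1}\|p\|_\infty$, as its Chebyshev expansion on $\Omega$ shows. Therefore
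\begin{equation}\label{eq:poly}
\|\omega p\|_K\le C^{n+1}\sqrt{n!}\,\|p\|_\infty .
\end{equation}
Second, the representer of a $k$th derivative in a unit direction has squared norm $a^{2k}(2k)!/k!\le(2a)^{2k}k!$. If $\|h\|_K\le1$, such derivatives of $h$ are thus bounded by $(2a)^k\sqrt{k!}$. The Taylor polynomial $p$ of $h$ of degree $n$ at $z$ then satisfies
\begin{equation}\label{eq:taylor}
|h(x)-p(x)|\le\frac{(2a\|x-z\|)^{n+1}}{\sqrt{(n+1)!}}.
\end{equation}

\section{Best orders for optimal weights and for equal weights}\label{sec:orders}

\subsection{Optimal weights}

Separated nodes give a small error as soon as they occupy a fixed proportion of some ball, however small the ball is. The proof follows the idea of Yomdin's Remez inequality for discrete sets \cite{Yo}.

\begin{lem}\label{lem:sep}
Fix $\theta>0$. Let $z\in\Omega$ and $0<s\le r\le\sqrt d$. Suppose that $L$ of the nodes lie in the closed ball $B[z,r]$ and have mutual distances at least $s$, where $L(s/r)^d\ge\theta$. If $L$ is large, then
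\[
\eopt(X)\le\exp(-cL^{1/d}\log L).
\]
The constant $c$ and the threshold for $L$ depend only on $d,a,\theta$.
\end{lem}

\begin{thm}\label{thm:best}
Let $N$ be large. Every $X\in\Omega^N$ satisfies $\eopt(X)\ge\exp(-CN^{1/d}\log N)$. Independent uniform nodes satisfy $\eopt(X)\le\exp(-cN^{1/d}\log N)$ with probability at least $1-2^{-N}$.
\end{thm}

\begin{proof}
Choose $n\le CN^{1/d}$ with $\binom{n+d}{d}>N$. Some polynomial $p$ of degree at most $n$ with $\|p\|_\infty=1$ vanishes at all nodes. Its Legendre expansion gives $\int p^2\dd\mu\ge(n+1)^{-2d}$. The lower bound follows from \eqref{eq:dual} and \eqref{eq:poly} applied to $\omega p^2$.

For the upper bound, divide $\Omega$ into $k^d$ equal cubes, where $k=\lceil N^{1/d}\rceil$, so that $N\le k^d\le2^dN$. The probability that at most $\theta_0N$ cubes are occupied is at most $2^{k^d}\theta_0^N$. For $\theta_0=2^{-2^d-1}$ this is at most $2^{-N}$. Otherwise at least $2^{-d}\theta_0N$ occupied cubes have the same index vector modulo $2$. Take one node from each of them and apply Lemma~\ref{lem:sep} with $s=1/k$ and $r=\sqrt d$.
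\end{proof}

\subsection{Equal weights}

Bernstein showed that an equal-weight formula of degree $n$ on an interval needs order $n^2$ nodes; see \cite{Be,GP}. The next lemma transfers this to our setting. Its lower bound adapts the Fej\'er kernel argument of Gilboa and Peled \cite{GP} to a corner of the cube.

\begin{lem}\label{lem:eq}
For large $N$,
\[
\exp(-CN^{1/(2d)}\log N)\le\min_{X\in\Omega^N}\eeq(X)\le\exp(-cN^{1/(2d)}\log N).
\]
\end{lem}

By itself, this lemma puts no limit on reweighted formulas. Random nodes, for example, have $\eeq$ of order $N^{-1/2}$ and $\eopt$ of the optimal order. We show next that stationarity rules out a gain of this kind.

\section{Lower bounds for stationary points of the worst case error}\label{sec:stat}

\subsection{Bound for the gain by reweighting}

With $f$ as in Section~\ref{sec:basic}, define
\begin{equation}\label{eq:fool}
\chi(x)=\prod_{\ell=1}^d x^{(\ell)}(1-x^{(\ell)}),\qquad
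h_X(x)=\frac{\chi(x)}{\omega(x)}\,\|\nabla f(x)\|^2 .
\end{equation}
This function is nonnegative on $\Omega$, and it vanishes at all nodes if $X$ is stationary. The space $\HK$ is not closed under products. However, $f$ is the potential of a measure of bounded mass on $\Omega$, and this gives enough extra smoothness.

\begin{lem}\label{lem:norm}
Fix $0<\eta\le1$. For all $N$ and $X\in\Omega^N$, we have $h_X\in\HK$ and $\|h_X\|_K\le C\,\eeq(X)^{2-\eta}$.
\end{lem}

\begin{lem}\label{lem:int}
Fix $\eta>0$. For all $N$ and $X\in\Omega^N$, we have $\int h_X\dd\mu\ge c\,\eeq(X)^{4+\eta}$.
\end{lem}

\begin{thm}\label{thm:main}
Let $d\ge1$ and $a>0$.
\begin{enumerate}
\item[(i)] For each $\eta>0$ there is $c_\eta>0$ such that $\eopt(X)\ge c_\eta\,\eeq(X)^{2+\eta}$ for all $N$ and all stationary $X\in\Omega^N$.
\item[(ii)] For large $N$, every stationary $X$ satisfies $\eopt(X)\ge\exp(-CN^{1/(2d)}\log N)$.
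\item[(iii)] For large $N$, every global minimizer of $\eeq$ satisfies $\eopt(X)\le\exp(-cN^{1/(2d)}\log N)$.
\end{enumerate}
\end{thm}

\begin{proof}
Since $\eeq\le2$, we may assume $\eta\le1$, and we may also assume $\eeq(X)>0$. At an interior node $\nabla f$ vanishes, and at a boundary node $\chi$ vanishes. Hence \eqref{eq:dual}, with Lemmas~\ref{lem:norm} and~\ref{lem:int} for $\eta/2$, gives
\[
\eopt(X)\ge\frac{\int h_X\dd\mu}{\|h_X\|_K}\ge\frac{c\,\eeq(X)^{4+\eta/2}}{C\,\eeq(X)^{2-\eta/2}}.
\]
This is (i). Part (ii) follows from (i) with $\eta=1$ and Lemma~\ref{lem:eq}. Part (iii) follows from the same lemma and $\eopt\le\eeq$.
\end{proof}

\begin{rem}\label{rem:approx}
The theorem allows weights of any sign and size, but it assumes exact stationarity. Suppose only that $\|\nabla f(x_j)\|\le\epsilon$ at the interior nodes. Then $h_X(x_j)\le C\epsilon^2$, and for $0<\eta\le1$ the same lemmas give
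\[
c\,\eeq(X)^{4+\eta}\le e(X,w)\,\eeq(X)^{2-\eta}+\epsilon^2\sum_j|w_j|.
\]
So the bound in (ii) holds for $e(X,w)$ whenever $\epsilon^2\sum_j|w_j|\le c\,\eeq(X)^5$ with $c$ small enough. A descent that is stopped early need not meet this condition.
\end{rem}

\subsection{Distribution of the nodes}

Let $\rho(X)=\int\min_j\|x-x_j\|\dd\mu(x)$. This is a lower bound for the fill distance $\max_{x\in\Omega}\min_j\|x-x_j\|$. It is also a lower bound for the Wasserstein distance $W_1(\mu_N,\mu)$, which is the supremum of $|\int\phi\dd\sigma|$ over $1$-Lipschitz functions $\phi$.

\begin{thm}\label{thm:geom}
Let $N$ be large and let $X\in\Omega^N$ be stationary.
\begin{enumerate}
\item[(i)] We have $\rho(X)\ge cN^{-1/(2d)}$, and some axis-parallel cube in $\Omega$ of volume at least $cN^{-1/2}$ contains no node.
\item[(ii)] If $d=1$, there are at most $C\sqrt N$ distinct nodes.
\item[(iii)] If $X$ is a global minimizer of $\eeq$, then $cN^{-1/(2d)}\le W_1(\mu_N,\mu)\le CN^{-1/(2d)}$.
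\end{enumerate}
\end{thm}

\begin{proof}
(i) Write $\rho=\rho(X)$. The points of $\Omega$ within distance $2\rho$ of a node form a set of measure at least $1/2$. Take a maximal $\rho$-separated set of nodes, of size $L$. The balls of radius $3\rho$ around them cover that set, so $L\rho^d\ge c$. Lemma~\ref{lem:sep} with $s=\rho$ and $r=\sqrt d$, combined with Theorem~\ref{thm:main}(ii), forces $L\le C\sqrt N$. Hence $\rho^d\ge cN^{-1/2}$. Some point of $\Omega$ has distance at least $\rho$ from all nodes, and a subcube of side $\rho/(2\sqrt d)$ containing it is empty.

(ii) If $\|h\|_K\le1$ and $h$ vanishes at $L$ distinct points of $[0,1]$, the remainder formula for interpolation gives $\|h\|_\infty\le(2a)^L/\sqrt{L!}$. Now use \eqref{eq:dual} and Theorem~\ref{thm:main}(ii).

(iii) Only the upper bound remains. Let $\phi$ be $1$-Lipschitz with $\phi(0)=0$. By Jackson's theorem there is a polynomial $p$ of degree at most $n$ with $\|\phi/\omega-p\|_\infty\le C/n$. Then \eqref{eq:poly} gives
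\[
\Big|\int\phi\dd\sigma\Big|\le \frac Cn+C^{n+1}\sqrt{n!}\;\eeq(X).
\]
Take $n=\lfloor c'N^{1/(2d)}\rfloor$ with $c'$ small. By Lemma~\ref{lem:eq} the last term is at most $1/n$.
\end{proof}

In particular, stationary points have box discrepancy at least $cN^{-1/2}$ in every dimension.

\subsection{The Gaussian measure}

In this subsection only, $\Omega=\R^d$ and $\mu$ is the standard Gaussian measure. Formulas \eqref{eq:dual} and \eqref{eq:witness} remain valid. Scaled Gauss--Hermite product formulas have error at most $C\exp(-cN^{1/d})$ \cite{KOG}. The next theorem therefore says that $N$ stationary nodes are no better than $O((\log N)^d)$ well-chosen nodes.

\begin{thm}\label{thm:gauss}
Let $d\ge1$, $a>0$, and let $\mu$ be the standard Gaussian measure. For large $N$, every stationary $X\in(\R^d)^N$ satisfies $\eopt(X)\ge N^{-C}$.
\end{thm}

\begin{proof}
The function $g_0(x)=\exp(-3a^2\|x\|^2/2)$ and all its derivatives belong to $\HK$. Indeed, $\|h\|_K^2$ is a constant multiple of $\int|\hat h(\xi)|^2\exp(\|\xi\|^2/(4a^2))\dd\xi$, and $|\hat g_0|^2$ is a multiple of $\exp(-\|\xi\|^2/(3a^2))$. For $y\in\R^d$ and $1\le\ell\le d$, completing the square gives
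\[
h_y(x):=\mathrm{e}^{-a^2\|x-y\|^2/2}\,\partial_\ell f(x)
=-\int\frac{\partial}{\partial z^{(\ell)}}\Big[\mathrm{e}^{-a^2\|y-z\|^2/3}\,g_0\Big(x-\frac{y+2z}{3}\Big)\Big]\dd\sigma(z).
\]
The norm is translation invariant, so $h_y$ and its first derivatives in $y$ have norms at most $C$. They all vanish at the nodes.

Let $\Gamma$ be the centered normal density with covariance $\tau I$, where $\tau=(2a^2)^{-1}+(1+a^2)^{-1}$. Put $u=\Gamma*\sigma$ and $g=\Gamma*\mu$. With $\vartheta=a^2/(1+a^2)$ we have
\[
\int h_y\dd\mu=c\,\mathrm{e}^{-\vartheta\|y\|^2/2}\,(\partial_\ell u)(\vartheta y).
\]
By \eqref{eq:dual}, the first and second derivatives of $u$ are thus bounded by $C\eopt(X)\mathrm{e}^{CR^2}$ on $B=B[0,R]$, for any $R\ge1$. Moreover $u\ge-g\ge-C\mathrm{e}^{-cR^2}$ on $\partial B$, and $\int_Bu\dd x\le1-\int_Bg\dd x\le C\mathrm{e}^{-cR^2}$. These facts bound $\max_Bu$ from below and $\min_Bu$ from above. Consequently
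\begin{equation}\label{eq:usmall}
|\partial^\alpha u|\le\epsilon_R:=C\eopt(X)\,\mathrm{e}^{CR^2}+C\mathrm{e}^{-cR^2}\quad\text{on }B\qquad(|\alpha|\le2).
\end{equation}

Choose $m\in\R^d$ with $g(m)=N^{-2}$, and put $z=(1+\tau)m$. Then $\|z\|^2\le C\log N$ and $g(z)\ge N^{-C_1}$ for some $C_1\ge2$. Suppose that $\eopt(X)<N^{-C_3}$, and let $R^2=C_2\log N$. Taking first $C_2$ and then $C_3$ large, we obtain $R\ge\|z\|$ and $\epsilon_R\le N^{-C_1-1}$.

Consider $\psi(x)=(d+1-\|x-m\|^2)\,\Gamma(z-x)$. The measure $\Gamma(z-x)\dd\mu(x)$ is $g(z)$ times the normal law with mean $m$ and covariance $\tau(1+\tau)^{-1}I$. Hence $\int\psi\dd\mu\ge g(z)$. Also, $\psi$ is a linear combination of the functions $(\partial^\alpha\Gamma)(z-x)$ with $|\alpha|\le2$, with coefficients $O(\log N)$. So \eqref{eq:usmall} gives
\[
\int\psi\dd\mu_N\ge N^{-C_1}-C\epsilon_R\log N>0.
\]
Some node therefore satisfies $\|x_j-m\|^2<d+1$. But then $u(m)\ge c/N-N^{-2}>\epsilon_R$, which contradicts \eqref{eq:usmall}.
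\end{proof}

\section{Local minimizers of the energies given by the fundamental solution}\label{sec:coul}

\subsection{Objective functions}

We return to the cube and take $a=1$ and $d\in\{2,3\}$. Put
\[
\gamma_2(t)=\log(1/t),\quad\gamma_3(t)=1/t,\quad\kappa_2=4,\quad\kappa_3=2\sqrt\pi .
\]
Let $J_1(t)=\int_0^1\mathrm{e}^{-(t-y)^2}\dd y$ and $J_d(x)=\prod_\ell J_1(x^{(\ell)})$. Fix $M>0$ and $P\in\R$, and put $\beta(t)=\gamma_d(t+M)+\gamma_d(1+M-t)$. The objective function $I_d+R_d$ of \cite{Ta} is\footnote{The first term of $\beta$ is printed with $t-M$ in \cite{Ta}. We read it as $t+M$, since $M$ is introduced there as a margin and the printed term is singular at $t=M$.}
\[
F(X)=\frac1N\sum_iV(x_i)+\frac{\kappa_d}{N^2}\sum_{i\ne j}\gamma_d(\|x_i-x_j\|),\qquad
V(x)=-2J_d(x)+\lambda\sum_\ell\beta(x^{(\ell)}),
\]
where $\lambda=N^{1-P}$. We consider it on configurations of distinct nodes in $\Omega$, and we allow nodes on the boundary. Its gradient is given by
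\begin{equation}\label{eq:force}
N\,\nabla_{x_i}F=\nabla V(x_i)-\frac{2\kappa_d}{N}\sum_{j\ne i}\frac{x_i-x_j}{\|x_i-x_j\|^d}.
\end{equation}

\subsection{Strong regularization: $P<1$}

Separation of global minimizers of Coulomb energies is known; see \cite{RS}. For local minimizers we use the second-order condition and the harmonicity of the fundamental solution.

\begin{lem}\label{lem:hess}
Let $P<1$. At a local minimizer of $F$, the nodes in the interior of $\Omega$ have mutual distances at least $s=c(\lambda N)^{-1/d}$.
\end{lem}

\begin{lem}\label{lem:conf}
Let $P<1$ and let $N$ be large. At a local minimizer of $F$, at least $N/2$ nodes lie within distance $C\lambda^{-1/d}$ of the center of $\Omega$.
\end{lem}

\begin{thm}\label{thm:strong}
Let $a=1$, $d\in\{2,3\}$, $M>0$ and $P<1$. For large $N$, every local minimizer $X$ of $F$ satisfies $\eopt(X)\le\exp(-cN^{1/d}\log N)$.
\end{thm}

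\begin{proof}
Since $\lambda\to\infty$, the nodes given by Lemma~\ref{lem:conf} are interior for large $N$. They are $s$-separated by Lemma~\ref{lem:hess}. With $L=\lceil N/2\rceil$ and $r=C\lambda^{-1/d}$ we have $L(s/r)^d\ge c$, so Lemma~\ref{lem:sep} applies.
\end{proof}

\begin{rem}
By Theorem~\ref{thm:best}, no other energy can improve this estimate except in the constant $c$. The statement concerns exact function values. Half of the nodes contract to the center, and we make no claim about the size or stability of the weights.
\end{rem}

\subsection{Weak regularization: $P>1$}

\begin{thm}\label{thm:weak}
Let $a=1$, $d\in\{2,3\}$, $M>0$ and $P>1$. For large $N$, the function $F$ has a local minimizer $X$ on $\Omega^N$ with all nodes on $\partial\Omega$, and $\eopt(X)\ge c$. The same holds for $I_d$ alone, that is, for $\lambda=0$.
\end{thm}

\begin{proof}
Let $X$ minimize $F$ on $(\partial\Omega)^N$. Formula \eqref{eq:dual} with $\omega\chi$ gives $\eopt(X)\ge c$. It remains to show that $X$ is a local minimizer on $\Omega^N$.

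The set $\partial\Omega$ has positive capacity, and the logarithmic and Newtonian energies are strictly convex on probability measures of finite energy on it \cite{La}. Hence
\[
\mathcal{E}(\nu)=\kappa_d\iint\gamma_d(\|x-y\|)\dd\nu(x)\dd\nu(y)-2\int J_d\dd\nu
\]
has a unique minimizer $\nu$ among probability measures on $\partial\Omega$. By uniqueness, $\nu$ is invariant under the reflections $y^{(\ell)}\mapsto1-y^{(\ell)}$.

We have $\mu_N\to\nu$ weakly, by the usual argument for Fekete points. Indeed, $\lambda\to0$, so comparison with independent samples from $\nu$ gives $\limsup F(X)\le\mathcal{E}(\nu)$. Replace $\gamma_d$ by $\min(\gamma_d,L)$, pass to a weak limit of $\mu_N$, and let $L\to\infty$. This shows that every weak limit minimizes $\mathcal{E}$.

For $\epsilon>0$ let $\phi(x,y)=(1-y^{(1)})(\|x-y\|^2+\epsilon)^{-d/2}$. The mean of $(x^{(\ell)}-y^{(\ell)})^2$ under reflection of $y^{(\ell)}$ is $(x^{(\ell)}-\frac12)^2+(y^{(\ell)}-\frac12)^2\le\frac12$. Apply Jensen's inequality over the reflections with $\ell\ge2$, and use $\int(1-y^{(1)})\dd\nu=\frac12$. We obtain
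\[
\int\phi(x,y)\dd\nu(y)\ge\frac12\Big(\frac{d+1}2+\epsilon\Big)^{-d/2}\qquad(x\in\Omega).
\]
Since $\phi$ is continuous, the integrals against $\mu_N$ converge to the left side uniformly in $x$.

Next, $J_1'(1)=\mathrm{e}^{-1}-1$ and $0<J_1\le J_1(\frac12)\le1-\frac1{12}+\frac1{160}<0.93$. Hence $-2\partial_1J_d<1.18$ on the face $x^{(1)}=1$. By \eqref{eq:force}, uniformly over the nodes on this face,
\[
N\frac{\partial F}{\partial x_i^{(1)}}\le1.18-\kappa_d\Big(\frac{d+1}2+\epsilon\Big)^{-d/2}+o(1).
\]
At $\epsilon=0$ the subtracted term equals $8/3$ for $d=2$, and $\sqrt{\pi/2}>1.25$ for $d=3$. Fixing a small $\epsilon$, we see that the derivative is negative for large $N$. The other faces are treated in the same way. So the inward derivative of $F$ is positive in every coordinate of $X$ that equals $0$ or $1$.

These signs persist near $X$. Given $Y\in\Omega^N$ near $X$, reset those coordinates to their values in $X$. The result $Y'$ lies in $(\partial\Omega)^N$, and $F(Y)\ge F(Y')\ge F(X)$.
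\end{proof}

\begin{rem}
The experiments in \cite{Ta} use $P=0.5,\,0.6$ for $d=2$ and $P=1,\,1.25$ for $d=3$. That paper also reports accumulation near the boundary when $R_d$ is omitted. Theorem~\ref{thm:weak} shows that bad local minimizers exist. It does not say that the PWGD reaches them from a random start.
\end{rem}

\section{Concluding remarks}\label{sec:concl}

For the Gaussian kernel on the cube and large $N$, the exact equal-weight error is the wrong objective for nodes that will be reweighted. All its stationary points lose a factor of order at least $N^{1/(2d)}$ in the logarithm of the error, so avoiding bad local minima cannot remove the loss. The energies of \cite{Ta} with $P<1$ give the optimal order at every local minimizer.

Several questions remain. We do not know whether the exponent $2$ in \eqref{eq:main} can be lowered towards $1$, although this would not change the orders in Theorem~\ref{thm:main}. We have bounded the number of distinct stationary nodes only for $d=1$. The critical case $P=1$, other kernels, and the best time to stop a descent on $\eeq$ are not treated here.

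\begin{thebibliography}{99}\small
\bibitem{Be} S.~N. Bernstein, Sur les formules de quadrature de Cotes et Tchebycheff, C.~R. Acad. Sci. URSS 14 (1937).
\bibitem{BG} Yu.~A. Brudnyi and M.~I. Ganzburg, On an extremal problem for polynomials in $n$ variables, Math. USSR-Izv. 7 (1973).
\bibitem{CKKBO} Z. Chen, T. Karvonen, H. Kanagawa, F.-X. Briol and C.~J. Oates, Stationary MMD points, arXiv:2505.20754.
\bibitem{GY} W. Gautschi and H. Yanagiwara, On Chebyshev-type quadratures, Math. Comp. 28 (1974).
\bibitem{GP} S. Gilboa and R. Peled, Chebyshev-type quadratures for doubling weights, Constr. Approx. 45 (2017); arXiv:1507.01505.
\bibitem{Ka} T. Karvonen, Approximation in Hilbert spaces of the Gaussian and other weighted power series kernels, arXiv:2209.12473.
\bibitem{KOG} T. Karvonen, C.~J. Oates and M. Girolami, Integration in reproducing kernel Hilbert spaces of Gaussian kernels, Math. Comp. 90 (2021).
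\bibitem{La} N.~S. Landkof, \emph{Foundations of Modern Potential Theory}, Springer, 1972.
\bibitem{LKS} T.~J. Logarajah, J. Knoblauch and L. Sharrock, On the optimisation landscape of overparameterised weighted MMD, arXiv:2610.19861.
\bibitem{RS} S. Rota Nodari and S. Serfaty, Renormalized energy equidistribution and local charge balance in 2D Coulomb systems, Int. Math. Res. Not. (2015).
\bibitem{SW} I.~H. Sloan and R.~S. Womersley, A variational characterisation of spherical designs, J. Approx. Theory 159 (2009).
\bibitem{SHS} I. Steinwart, D. Hush and C. Scovel, An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels, IEEE Trans. Inform. Theory 52 (2006).
\bibitem{Ta} K. Tanaka, Kernel quadrature by applying a point-wise gradient descent method to discrete energies, arXiv:2102.10887.
\bibitem{We} H. Wendland, \emph{Scattered Data Approximation}, Cambridge University Press, 2005.
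\bibitem{Wo} R. Wongkew, Volumes of tubular neighbourhoods of real algebraic varieties, Pacific J. Math. 159 (1993).
\bibitem{XKS} L. Xu, A. Korba and D. Slep\v{c}ev, Accurate quantization of measures via interacting particle-based optimization, Proc. ICML, 2022.
\bibitem{Yo} Y. Yomdin, Remez-type inequality for discrete sets, Israel J. Math. 186 (2011).
\end{thebibliography}

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sep}]
We use two known facts about a nonzero polynomial $q$ of degree at most $k$ and a ball $B\subset\R^d$ of radius $R$. Here $|\cdot|$ denotes volume.
\begin{itemize}
\item The $s$-neighborhood of $B\cap\{q=0\}$ has volume at most $C_d\sum_{j=1}^d(ks)^jR^{d-j}$ \cite{Wo}.
\item If $S\subset B$ has positive volume, then $\sup_B|q|\le(4d|B|/|S|)^k\sup_S|q|$ \cite{BG}.
\end{itemize}
The open balls of radius $s/2$ around the $L$ nodes are disjoint and lie in $B=B[z,2r]$. Their total volume is at least $c\theta r^d$, and $L\le(4r/s)^d$. Put $n=\lfloor c_0r/s\rfloor$, with $c_0\in(0,1)$ to be chosen. Then $n\ge c_0L^{1/d}/8$ for large $L$.

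Let $h$ vanish at the nodes, with $\|h\|_K\le1$, and let $p$ be its Taylor polynomial of degree $n$ at $z$. By \eqref{eq:taylor}, at the $L$ nodes we have
\[
|p|<\delta:=\frac{2(2ar)^{n+1}}{\sqrt{(n+1)!}}.
\]
Apply the first fact to $p^2-\delta^2$. The small balls that meet its zero set have total volume at most $Cc_0r^d$. We fix $c_0$ so small that the remaining balls have total volume at least $c\theta r^d/2$. On those balls $|p|<\delta$ by connectedness. The second fact now gives $\sup_B|p|\le C^n\delta$.

By Chebyshev's inequality, a polynomial of degree at most $n$ bounded by $1$ on $[-1,1]$ is bounded by $(2|t|)^n$ for $|t|\ge1$. Applying this on the lines through $z$, we get $\|p\|_\infty\le(\sqrt d/r)^nC^n\delta$. The factor $r^{-n}$ is cancelled by the power of $r$ in $\delta$. Together with \eqref{eq:taylor} this yields $\|h\|_\infty\le C^{n+1}/\sqrt{(n+1)!}$, and \eqref{eq:dual} gives the claim.
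\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:eq}]
\emph{Lower bound.} Define the polynomial $q_m$ of degree $m-1$ by
\[
q_m(\sin^2\varphi)=\Big(\frac{\sin m\varphi}{m\sin\varphi}\Big)^2.
\]
Then $0\le q_m(t)\le\min(1,(m^2t)^{-1})$ on $[0,1]$, and $q_m\ge4/\pi^2$ on $[0,m^{-2}]$. Put $\bar x=d^{-1}\sum_\ell x^{(\ell)}$ and $Q_m(x)=\omega(x)q_m(\bar x)^{d+2}$. There is $c_1>0$ such that $Q_m\ge c_1$ at the points of $\Omega$ with $\bar x\le m^{-2}$. For $0\le t\le1$ we have $t^d\le\mu\{\bar x\le t\}\le(dt)^d$. Summation over dyadic ranges of $m^2\bar x$ therefore gives
\[
c_1m^{-2d}\le\int Q_m\dd\mu\le C_1m^{-2d},\qquad\int\bar x\,Q_m\dd\mu\le C_1m^{-2d-2}.
\]

Let $k$ be the least positive integer with $C_1k^{-2d}\le c_1/(2N)$. If some node has $\bar x_j\le k^{-2}$, then $\int Q_k\dd\sigma\ge c_1/(2N)$. Otherwise fix an integer $D\ge1$ with $c_1D^2\ge C_1+1$, and put $m=Dk$. The function $(k^{-2}-\bar x)Q_m$ is nonpositive at all nodes, and its integral is at least $(c_1D^2-C_1)m^{-2d-2}\ge m^{-2d-2}$.

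In both cases there is a polynomial $p$ of degree at most $CN^{1/(2d)}$ with $\|p\|_\infty\le1$ and $|\int\omega p\dd\sigma|\ge cN^{-2}$. The lower bound follows from \eqref{eq:poly}.

\emph{Upper bound.} We use \cite[Theorem 1.1]{GP} for the constant weight. For $n\ge1$ there is a positive integer $k\le Cn^2$ such that, for every $N\ge k$, some equal-weight formula with $N$ nodes in $[0,1]$ is exact for degree $n$.

We claim the same on $[0,1]^d$ for all $N\ge N_d:=k(5k)^{d-1}$, by induction on $d$. Choose an integer $B\equiv N\pmod k$ with $N_{d-1}\le B<N_{d-1}+k$. Since $(k+1)B\le4kN_{d-1}$, we have $N=kA+(k+1)B$ with an integer $A\ge N_{d-1}$. Form a product formula with $k\times A$ nodes and another with $(k+1)\times B$ nodes. Their union, with equal weights, is exact for degree $n$.

We can thus take $n=\lfloor cN^{1/(2d)}\rfloor$. By \eqref{eq:taylor}, the resulting formula satisfies $\eeq\le2(2a\sqrt d)^{n+1}/\sqrt{(n+1)!}$.
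\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:norm}]
For $U=\sum_\alpha u_\alpha p_\alpha$ and $t\ge1$, put $|U|_t=\sum_\alpha t^{|\alpha|}|u_\alpha|$. Then $\|\omega U\|_K\le|U|_1$. We have $p_\alpha p_{\alpha'}=\binom{\alpha+\alpha'}{\alpha}^{1/2}p_{\alpha+\alpha'}$ and $\partial_\ell p_\alpha=\sqrt{b\alpha_\ell}\,p_{\alpha-1_\ell}$, where $1_\ell$ is the $\ell$th unit multi-index. Since $\binom{\alpha+\alpha'}{\alpha}\le2^{|\alpha|+|\alpha'|}$, it follows that
\begin{equation}\label{eq:alg}
|UW|_t\le|U|_{2t}|W|_{2t},\qquad|\partial_\ell U|_t\le\sqrt b\,|U|_{2t}.
\end{equation}

Now write $f=\omega U$, so that $u_\alpha=\int\omega p_\alpha\dd\sigma$. We have $|u_\alpha|\le\|f\|_K=\eeq(X)$. We also have $|u_\alpha|\le(b^{|\alpha|}/\alpha!)^{1/2}$, because $\omega p_\alpha$ lies between $0$ and this number on $\Omega$. A weighted geometric mean of these two bounds gives
\[
|U|_8\le\eeq(X)^{1-\eta/2}\sum_\alpha8^{|\alpha|}\Big(\frac{b^{|\alpha|}}{\alpha!}\Big)^{\eta/4}=C\,\eeq(X)^{1-\eta/2}.
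\]
Put $U_\ell=\partial_\ell U-bx^{(\ell)}U$. Then $\partial_\ell f=\omega U_\ell$ and $h_X=\omega\chi\sum_\ell U_\ell^2$. By \eqref{eq:alg},
\[
\|h_X\|_K\le|\chi|_2\sum_\ell|U_\ell|_4^2\le C|U|_8^2\le C\,\eeq(X)^{2-\eta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:int}]
Let $A=\max_\ell\|\partial_\ell f\|_\infty$. By \eqref{eq:witness},
\[
\eeq(X)^2=\iint\big(f(x)-f(y)\big)\dd\mu_N(x)\dd\mu(y)\le dA .
\]
We may assume $A>0$. Choose $u=\partial_\ell f$ and $z\in\Omega$ with $|u(z)|=A$. Since $\sigma$ has total variation $2$, the derivatives of $u$ of each order are bounded independently of $N$ and $X$.

Fix an integer $m\ge6d/\eta$. For $0<\delta\le1$ let $Q\subset\Omega$ be a closed axis-parallel cube of side $\delta$ containing $z$, and let $Q'$ be the concentric cube of side $\delta/3$. On $Q'$ we have $\chi\ge(\delta/3)^{2d}$. The Taylor polynomial $p$ of $u$ of degree $m-1$ at $z$ satisfies $|u-p|\le C\delta^m$ on $Q$. By scaling and equivalence of norms in finite dimension, $\sup_Q|p|\le C\delta^{-d/2}\|p\|_{L^2(Q')}$. Therefore
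\[
A\le C_0\delta^m+C_0\delta^{-3d/2}\Big(\int\chi u^2\dd\mu\Big)^{1/2}.
\]
Since $A$ is uniformly bounded, we may assume $C_0\ge A$. Take $\delta=(A/(2C_0))^{1/m}$. As $\omega\le1$, we obtain
\[
\int h_X\dd\mu\ge\int\chi u^2\dd\mu\ge cA^{2+3d/m}\ge c\,\eeq(X)^{4+6d/m}.
\]
The claim follows because $6d/m\le\eta$ and $\eeq\le2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hess}]
Let $x_i$ and $x_j$ be two interior nodes. The Hessian of $F$ with respect to $(x_i,x_j)$ is positive semidefinite, so its operator norm is at most its trace. Since $\gamma_d(\|x\|)$ is harmonic away from $0$ and $\lambda\ge1$, this trace equals
\[
N^{-1}\big(\Delta V(x_i)+\Delta V(x_j)\big)\le C\lambda/N.
\]
The off-diagonal block is $-2\kappa_dN^{-2}$ times the Hessian of $\gamma_d(\|x\|)$ at $x_i-x_j$. The latter has the eigenvalue $(d-1)\|x_i-x_j\|^{-d}$. Hence $N^{-2}\|x_i-x_j\|^{-d}\le C\lambda/N$.
\end{proof}

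\begin{proof}[Proof of Lemma~\ref{lem:conf}]
We balance the forces across a hyperplane. The function $\beta$ is symmetric about $\frac12$ with $\beta''\ge c$, and $J_1$ decreases on $[\frac12,1]$. Hence $\partial_1V(x)\ge c\lambda(x^{(1)}-\frac12)$ for $x^{(1)}\ge\frac12$.

Let $t\in(\frac12,1)$ differ from all $x_i^{(1)}$, and let $n(t)$ be the number of nodes with $x_i^{(1)}>t$. We can decrease the first coordinates of these nodes slightly without leaving $\Omega$. So the sum of $\partial F/\partial x_i^{(1)}$ over them is nonpositive. Their mutual forces in \eqref{eq:force} cancel, and we get
\begin{equation}\label{eq:plane}
\lambda\Big(t-\frac12\Big)\frac{n(t)}N\le\frac{C\,T(t)}{N^2},\qquad
T(t)=\sum_{i,j:\ x_j^{(1)}<t<x_i^{(1)}}\|x_i-x_j\|^{1-d}.
\end{equation}

For a set $A$ of indices put $S_A(t)=\sum_{i\in A}|x_i^{(1)}-t|^{-(d-1)/2}$, and write $S(t)$ when $A$ contains all indices. For a pair in $T(t)$, the distance $\|x_i-x_j\|$ is at least the geometric mean of $|x_i^{(1)}-t|$ and $|x_j^{(1)}-t|$. So the pairs with at least one index in $A$ contribute at most $S_A(t)S(t)$ to $T(t)$.

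Let $\mathcal I$ be an interval of length $r$. Remove from it the $r/(16N)$-neighborhoods of all $x_i^{(1)}$, which have total length at most $r/8$. Since $d\le3$, the integral of $S_A$ over the remainder is at most $C|A|r^{1-(d-1)/2}\log N$. By Markov's inequality, $S_A(t)\le C|A|r^{-(d-1)/2}\log N$ outside a subset of $\mathcal I$ of length $r/4$. The same applies to $S$. Thus there is $t\in\mathcal I$, different from all $x_i^{(1)}$, with
\begin{equation}\label{eq:goodt}
S_A(t)S(t)\le C|A|N\,r^{1-d}\log^2N .
\end{equation}

First take $\mathcal I=(\frac34,1)$ and let $A$ contain all indices. By \eqref{eq:plane} and \eqref{eq:goodt}, at most $CN\lambda^{-1}\log^2N$ nodes lie on the face $x^{(1)}=1$. By symmetry, the set $A_\partial$ of indices of boundary nodes satisfies $|A_\partial|\le CN\lambda^{-1}\log^2N$.

Next take $r=D\lambda^{-1/d}$ with a constant $D\ge1$, so that $r<\frac14$ for large $N$. Use \eqref{eq:goodt} with $\mathcal I=(\frac12+r,\frac12+2r)$ and $A=A_\partial$. Since $\lambda^{-1}\log^4N\to0$, the pairs containing a boundary node contribute at most $N^2\lambda^{(d-1)/d}$ to $T(t)$ for large $N$. By Lemma~\ref{lem:hess} and comparison of volumes, the $k$th nearest interior neighbor of an interior node is at distance at least $csk^{1/d}$. So the pairs of interior nodes contribute at most
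\[
CN\sum_{k=1}^N(sk^{1/d})^{1-d}\le CN^{1+1/d}s^{1-d}\le CN^2\lambda^{(d-1)/d}.
\]
Now \eqref{eq:plane} shows that at most $CN/D$ nodes have $x_i^{(1)}\ge\frac12+2r$, with $C$ independent of $D$. The same holds in all $2d$ coordinate directions. For $D$ large enough, at least $N/2$ nodes therefore lie within distance $2r\sqrt d$ of the center.
\end{proof}

\end{document}
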